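# Gradient Descent With Exact Line Search Can Overfit Forever On Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On data separable with margin $\gamma$, gradient descent on the logistic loss with a small fixed step size is known to have generalization error $\tilde O(1/\gamma^2T+1/\gamma^2m)$ after any number $T$ of iterations on $m$ samples. We show that this guarantee fails completely under exact line search. For every large $m$, we construct a distribution with constant margin on which the second iterate has generalization error zero, yet all iterates after a constant number of steps have generalization error at least $0.99$. Meanwhile the training error stays at zero, and the empirical risk decreases monotonically and doubly exponentially fast. Damping does not repair this. On a second distribution, with margin $\Omega(1/\sqrt{\log m})$, every method that takes between 1% and 99% of the exact step has generalization error at least $0.99$ at 99% of its iterations. Both results hold for the logistic and exponential losses.

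## 1 Introduction

Linear classification on separable data is a basic test case for the idea that an optimizer can take the place of a regularizer. With an exponentially-tailed loss, gradient descent converges in direction to the max-margin predictor (Soudry et al., 2018; Ji and Telgarsky, 2018). Shamir (2021) showed that generalization does not have to wait for this slow convergence. If the distribution has margin $\gamma$, then gradient descent with unit step size, run on the logistic loss over $m$ samples, has generalization error

$$\tilde O\left(\frac1{\gamma^2T}+\frac1{\gamma^2m}\right)\tag{1}$$

at every iteration $T$. Schliserman and Koren (2022, 2023) extended the analysis to general smooth losses, and proved matching lower bounds on the expected surrogate loss.

These results require step sizes of at most $1/\mu$, where $\mu$ bounds the curvature of the loss. There are reasons to expect that much less is needed. Convergence to the max-margin direction persists under aggressively increasing step sizes (Nacson et al., 2019). It also persists under any constant step size, even one that makes the risk oscillate (Wu et al., 2023, 2024), so any overfitting caused by a constant step size must eventually end. Does Eq. (1) hold for the classical method of Cauchy (1847), which follows the negative gradient until the risk stops decreasing? Does it at least hold if we stop well before that point?

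In this paper, we show that both answers are negative, however long the method is run:

* With exact line search and a constant margin, the generalization error can rise from $0$ to nearly $1$ and stay there forever, for arbitrarily large $m$.
* If each step is an arbitrary fraction of the exact step, bounded away from $0$ and $1$, the error can be nearly $1$ at almost all iterations. Here the margin is of order $1/\sqrt{\log m}$, so even $\exp(\Omega(1/\gamma^2))$ samples are not enough.

The losses, the initialization at the origin and the assumptions on the data are those of Shamir (2021). Only the step size changes. The results also locate the limit of the condition $\eta_t\le1/\mu$. One may replace $\mu$ by the *largest* curvature along the current step and still obtain a large margin, but one may not replace it by the *average* curvature along that step.

The closest earlier results concern boosting. AdaBoost is coordinate descent with exact line search, and Rudin et al. (2004) showed that it can cycle and miss the maximal margin. With binary features, however, it asymptotically attains at least half of that margin (see Rätsch and Warmuth, 2005), which suffices for generalization. Telgarsky (2013) proved that damping the exact step, as proposed by Friedman (2001), yields nearly maximal margins for binary features. He noted that binary features keep the examples that limit the step from having too little influence. Our constructions exploit the absence of this protection. We also borrow the device of giving each example a private coordinate, which Wilson et al. (2017) used against adaptive methods. Gradient descent is known to overfit some nonsmooth convex problems (Amir et al., 2021), but we know of no earlier example in which it monotonically minimizes the logistic loss on large-margin data and overfits permanently.

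Sec. 2 describes the setting and the tools common to both constructions. Sec. 3 treats exact line search and Sec. 4 treats damped line search. Sec. 5 shows which features of the examples are unavoidable. Two short technical proofs appear in Appendix A.

## 2 Preliminaries

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We absorb labels into the data points, so the generalization error of $\mathbf w$ is $\mathrm{err}(\mathbf w)=\Pr_{\mathbf x\sim\mathcal D}(\mathbf x^\top\mathbf w\le0)$. Given an i.i.d. sample $\mathbf x_1,\dots,\mathbf x_m$, the empirical risk is $\hat L(\mathbf w)=\frac1m\sum_i\ell(\mathbf x_i^\top\mathbf w)$.

**Assumption 1.** For some unit vector $\mathbf u$, almost surely $\|\mathbf x\|\le1$ and $\mathbf x^\top\mathbf u\ge\gamma$.

**Assumption 2.** The loss is $\ell(z)=\log(1+e^{-z})$ or $\ell(z)=e^{-z}$.

Both losses are strictly convex and satisfy $\ell(z)\le e^{-z}$. The function $\psi=-\ell'$ satisfies $\frac12e^{-z}\le\psi(z)\le e^{-z}$ for $z\ge0$.

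Gradient descent starts at $\mathbf w_0=\mathbf 0$ and sets $\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla\hat L(\mathbf w_t)$. Let $\eta_t^*$ minimize $\eta\mapsto\hat L(\mathbf w_t-\eta\nabla\hat L(\mathbf w_t))$. Our proofs show that this minimizer always exists in our examples. *Exact line search* takes $\eta_t=\eta_t^*$. For $\nu\in(0,\frac12]$, a run is *$\nu$-damped* if $\nu\eta_t^*\le\eta_t\le(1-\nu)\eta_t^*$ for all $t$.

Rescaling the data does not change the predictions of these methods. We therefore work with points of norm at most $3$, and divide by $3$ when computing the margin. In the proofs, asymptotic notation refers to $m\to\infty$ with the other parameters of the theorem fixed. **All estimates are uniform in the iteration number.** We set

$$\sigma=m^{-1/4},\qquad\Delta=m^{1/5},\qquad\delta=e^{-\Delta/4}.$$

**Types and tags.** Each of our distributions has $O(\log m)$ *types*. Type $i$ has a vector $\mathbf v_i$ and a probability $p_i\ge m^{-1/2}$, and may be *tagged*. A point of an untagged type equals $\mathbf v_i$. A point of a tagged type equals $\mathbf v_i$ plus a *tag*, drawn uniformly from $m^3$ orthonormal vectors that are orthogonal to all the $\mathbf v_j$. There are always two untagged *starter* types, with vectors $\mathbf s_+,\mathbf s_-$ and probabilities $4m^{-1/2},m^{-1/2}$.

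Let $n_i$ be the number of sample points of type $i$, let $\hat p_i=n_i/m$, and let $\hat{\mathbf v}_i$ be their average. Call the sample *good* if its tags are distinct and $|\hat p_i/p_i-1|\le m^{-1/8}$ for all $i$. Two tags collide with probability at most $1/(2m)$. By a Chernoff bound, each count fails with probability at most $2\exp(-m^{1/4}/3)$. So for large $m$ the sample is good with probability at least $1-1/m$, and we assume from now on that it is.

Suppose $\mathbf w=\sum_i\alpha_i\hat{\mathbf v}_i$ with all $\alpha_i\ge0$. Since the tags are distinct, all sample points of type $i$ have the same inner product with $\mathbf w$, namely the *score* $z_i=\hat{\mathbf v}_i^\top\mathbf w$. Hence $-\nabla\hat L(\mathbf w)$ is a positive multiple of

$$\mathbf g(\mathbf w)=\sum_iq_i\hat{\mathbf v}_i,\qquad\text{with weights}\quad q_i=\frac{\hat p_i\psi(z_i)}{\sum_j\hat p_j\psi(z_j)}.$$

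By induction, every iterate is such a nonnegative combination. For a tagged type,

$$\mathbf v_i^\top\mathbf w=z_i-\alpha_i/n_i.\tag{2}$$

A fresh point of type $i$ satisfies $\mathbf x^\top\mathbf w\ge\mathbf v_i^\top\mathbf w$. Equality holds unless its tag occurs in the sample, which has probability at most $m^{-2}$.

**Following a step.** Write $\mathbf g_t=\mathbf g(\mathbf w_t)$ and $\mathbf w_{t+1}=\mathbf w_t+h_t\mathbf g_t$, and call $h_t$ the *length* of step $t$. Let $\phi_t(h)=\hat L(\mathbf w_t+h\mathbf g_t)$, with minimizer $h_t^*$. The *slope* of type $i$ at step $t$ is $\hat{\mathbf v}_i^\top\mathbf g_t$, the rate at which its score changes with $h$.

A set $H$ of types *leads* at $\mathbf w$ if $z_*:=\min_{i\in H}z_i\ge\Delta$ and every type outside $H$ has score at least $z_*+\Delta$. The leading types are thus the worst-fitted ones, and they determine the gradient.

**Lemma 1.** *If $H$ leads at $\mathbf w$, the weights outside $H$ sum to at most $\delta^3$. If a single type leads at $\mathbf w_t+h\mathbf g_t$, then $\phi_t'(h)<0$ when its slope is at least $\delta$, and $\phi_t'(h)>0$ when its slope is at most $-\delta$.*

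The purpose of the starters is to make the first step long.

**Lemma 2.** *Suppose that at step $0$ the slopes of $\mathbf s_\pm$ are $\pm(1+o(1))\tau$, where $\tau=\Theta(\sigma)$, and all other slopes are at least $1/\log^2m$. Then in an exact or $\nu$-damped run, $h_0=\Theta(m^{1/4})$. At $\mathbf w_1$, each starter has score $O(1)$ in absolute value and weight $\Omega(1)$, and the other weights sum to at most $\delta^3$.*

## 3 Exact Line Search

We now present our main result.

**Theorem 1.** *Under Assumption 2, fix an integer $k\ge6$. For every sufficiently large $m$, there is a distribution in dimension $m^3+2k+2$, satisfying Assumption 1 with $\gamma=1/(4k)$, such that with probability at least $1-1/m$, gradient descent with exact line search satisfies the following:*

1. *For all $T\ge2$, $\mathbf w_T$ has zero training error and $\hat L(\mathbf w_T)\le\exp(-m^{T-3})$.*
2. *$\mathrm{err}(\mathbf w_2)=0$.*
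3. *For all $T\ge k$, $\mathrm{err}(\mathbf w_T)\ge1-5/k$.*

For example, margin $1/40$ allows a permanent error of at least $1/2$. On the same distribution, Eq. (1) gives error $\tilde O(1/T+1/m)$ for unit step size.

The idea is as follows. Once the scores are large, the line search continues as long as the smallest score rises, however slowly. We use $k$ pairs of types $(A_j,B_j)$, where the $B_j$ are tagged and carry most of the probability. The midpoint of pair $j$ has inner product $-1/(4m)$ with the vector of $B_j$. A step along the sample midpoint therefore helps the training points of $B_j$, through their tags, and hurts the fresh ones.

The obstacle is that this effect has size $1/m$, while the sample proportions fluctuate by $1/\sqrt m$. The line search itself removes these fluctuations. During the step along pair $j$, the two types of pair $j+1$ have tiny opposite slopes, and the step ends when their scores cross. Consecutive gradients are orthogonal, so the two types then receive equal weights, whatever their counts. The next step is thus along the midpoint of pair $j+1$, and the process repeats at a larger scale.

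**The construction.** Let $\theta=1/k$, $\rho=m^4$ and $\beta=\rho^{-(k-2)}$. Indices of pairs are taken modulo $k$. We specify $2k+2$ vectors $\mathbf b_j,\mathbf c_j,\mathbf s_\pm$ by their inner products. Let $\|\mathbf b_j\|^2=\theta$, $\|\mathbf s_\pm\|^2=1$, and

| | $i=j$ | $i=j+1$ | $i=j-1$ | other $i$ |
|---|---|---|---|---|
| $\mathbf b_i^\top\mathbf c_j$ | $-1/(4m)$ | $\beta$ | $0$ | $\beta m^2$ |
| $\mathbf c_i^\top\mathbf c_j$ | $1$ | $0$ | $0$ | $\beta\rho$ |

For the starters, let

$$\mathbf s_\pm^\top\mathbf b_2=\sigma,\qquad\mathbf s_-^\top\mathbf b_1=-\sigma/8,\qquad\mathbf s_\pm^\top\mathbf c_j=1/m\quad(j\ne2).$$

All remaining inner products are zero. As $m\to\infty$, this matrix tends to a positive diagonal matrix, so for large $m$ such vectors exist and are linearly independent.

Type $B_j$ is tagged, with vector $\mathbf b_j$ and probability $(1+\theta)\pi_j$. Type $A_j$ is untagged, with vector $\mathbf a_j=2\mathbf c_j-\mathbf b_j$ and probability $\theta\pi_j$. Here $\pi_3=4\pi_2$ and $\pi_j=16\pi_2$ for $j\ne2,3$, and $\pi_2=\Theta(1)$ is chosen so that the probabilities sum to one.

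All points have norm at most $3$. Consider the vector in the span of the $\mathbf b_j,\mathbf c_j,\mathbf s_\pm$ that has inner product $1$ with each of them. It has inner product $1$ with every data point, and its squared norm tends to $k^2+k+2<(k+1)^2$. After rescaling, the margin is therefore at least $1/(3(k+1))\ge1/(4k)$.

Let $\hat{\mathbf c}_j=(\mathbf a_j+\hat{\mathbf b}_j)/2$ be the sample midpoint of pair $j$. We say that $\mathbf g_t$ is *balanced on pair $j$* if the weights outside the pair sum to at most $\delta^3$ and $|q_{A_j}-q_{B_j}|\le\delta$. In that case $\|\mathbf g_t-\hat{\mathbf c}_j\|=O(\delta)$. The following lemma is the key to the proof.

**Lemma 3.** *Suppose that at step $t$, $|\hat{\mathbf c}_j^\top\mathbf g_t|\le9\delta^3$ and $B_j$ has slope $s\ge2\delta$. Suppose also that pair $j$ leads at $\mathbf w_t+h\mathbf g_t$ for all $h\in[h^-,h^+]$, with $B_j$ alone leading at $h^-$ and $A_j$ alone leading at $h^+$. Then $h_t\in[h^-,h^+]$, and $\mathbf g_{t+1}$ is balanced on pair $j$.*

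*Proof.* The slope of $A_j$ is $-s+O(\delta^3)\le-\delta$. By Lemma 1, $\phi_t'(h^-)<0<\phi_t'(h^+)$, which locates the minimizer. Pair $j$ leads there, so the other weights sum to at most $\delta^3$. The condition $\phi_t'(h_t)=0$ reads

$$0=\mathbf g_{t+1}^\top\mathbf g_t=(q_{B_j}-q_{A_j})s+O(\delta^3).$$

Hence $|q_{B_j}-q_{A_j}|=O(\delta^2)\le\delta$. ∎

*Proof of Theorem 1.* We show that $\mathbf g_t$ is balanced on pair $t$ for every $t\ge2$, and that the step lengths grow geometrically.

**Step 0.** In $\mathbf g_0=\sum_i\hat p_i\hat{\mathbf v}_i$, the coefficients of $\mathbf b_j$ and $\mathbf c_j$ are $(1+o(1))\pi_j$ and $(2+o(1))\theta\pi_j$. Up to factors $1+o(1)$, the slopes are therefore $\theta\pi_j$ for $B_j$, $3\theta\pi_j$ for $A_j$, and $\pm\sigma\pi_2$ for $\mathbf s_\pm$. So Lemma 2 applies.

Put $V=\theta\pi_2h_0=\Theta(m^{1/4})$, and note that $\Delta=o(V)$. Up to $o(V)$, the scores of $(B_j,A_j)$ at $\mathbf w_1$ are

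$$(V,3V)\ \text{ for }j=2,\qquad(4V,12V)\ \text{ for }j=3,\qquad(16V,48V)\ \text{ otherwise}.$$

**Step 1.** The starters carry all but $\delta^3$ of the weight, and both are orthogonal to $\hat{\mathbf c}_2$. Thus $|\hat{\mathbf c}_2^\top\mathbf g_1|\le9\delta^3$. The slopes of $B_2$ and $A_2$ are $\sigma$ and $-\sigma$, up to $O(\delta^3)$. The starters have positive slopes $\Omega(1)$. The slopes in pair $1$ are at most $\sigma/8+O(1/m)$ in absolute value, and all others are $O(1/m)$.

For $\sigma h\in[V/2,3V/2]$, the scores of $B_2$ and $A_2$ are $V+\sigma h$ and $3V-\sigma h$, and all others are at least $4V$, up to $o(V)$. By Lemma 3, $h_1=\Theta(\sqrt m)$ and $\mathbf g_2$ is balanced on pair $2$. At $\mathbf w_2$, pair $2$ has scores at least $V$, pair $3$ has scores $(4V,12V)$ up to $o(V)$, and all other scores are at least $15V$.

The coefficients $\alpha_i$ of $\mathbf w_2$ sum to $h_0+h_1=O(\sqrt m)$, and each tagged type has $n_i=\Omega(m)$. By Eq. (2), $\mathbf v_i^\top\mathbf w_2>0$ for every type. This proves item 2.

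**Slopes at later steps.** The inner products of the type averages with $\hat{\mathbf c}_t$ are as follows.

| Type | Inner product with $\hat{\mathbf c}_t$ |
|---|---|
| $B_t$ | $1/(2n_{B_t})-1/(4m)\ge1/(4m)$ |
| $A_t$ | $2+1/(4m)$ |
| $B_{t+1}$ and $A_{t+1}$ | $\beta$ and $-\beta$ |
| $B_{t-1}$ and $A_{t-1}$ | $0$ |
| other $B_j$ and $A_j$ | $\beta m^2$ and $2\beta\rho-\beta m^2$ |
| starters | $0$ if $t\equiv2\pmod k$, and $1/m$ otherwise |

If $\mathbf g_t$ is balanced on pair $t$, these are the slopes up to $O(\delta)$. Moreover, $\hat{\mathbf c}_{t+1}$ is orthogonal to both $\mathbf a_t$ and $\hat{\mathbf b}_t$, so $|\hat{\mathbf c}_{t+1}^\top\mathbf g_t|\le9\delta^3$. The slope hypotheses of Lemma 3 therefore hold for pair $t+1$, and only the scores remain to be checked.

**Step 2.** For $\beta h\in[2V,6V]$, the scores of $B_3$ and $A_3$ are $4V+\beta h$ and $12V-\beta h$, up to $o(V)$. Pair $2$ has scores $\Omega(h/m)$, which far exceeds $V$, and the remaining scores are at least $14V$. By Lemma 3, $\beta h_2\in[2V,6V]$ and $\mathbf g_3$ is balanced on pair $3$.

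**Steps $t\ge3$.** Assume inductively that $\mathbf g_s$ is balanced on pair $s$ for $2\le s\le t$, and that $h_s/h_{s-1}\in[\rho/2,3\rho/2]$ for $3\le s<t$. Put $U=\beta\rho h_{t-1}\ge m^4$, and consider $h$ with $\beta h\in[U/2,3U/2]$. Then

$$\mathbf w_t+h\mathbf g_t=h\hat{\mathbf c}_t+\sum_{s=2}^{t-1}h_s\hat{\mathbf c}_s+\mathbf r,\qquad\|\mathbf r\|=O(\sqrt m+\delta h)=o(U).\tag{3}$$

We first compute the scores of pair $t+1$, by splitting the sum into three parts.

* The term $s=t-1$ contributes $o(U)$ to $B_{t+1}$ and $2U-o(U)$ to $A_{t+1}$.
* Terms with $s\equiv t+1\pmod k$ have $s\le t+1-k$. Together they contribute $O(\rho^{-(k-2)}h_{t-1})=O(U/\rho)$.
* The other terms have $s\le t-2$ and inner products at most $2\beta\rho$ in absolute value. Together they contribute $O(U/\rho)$.

Consequently,

$$z_{B_{t+1}}=\beta h+o(U),\qquad z_{A_{t+1}}=2U-\beta h+o(U).\tag{4}$$

Now take any other type. The only negative entry in the table is $-\beta$, so the negative contributions to its score total $O(\beta h_{t-1})+o(U)=o(U)$. If its inner product with $\hat{\mathbf c}_t$ is nonzero, the first term of Eq. (3) contributes at least $\beta m^2h\ge m^2U/2$. Otherwise it belongs to pair $t-1$, or it is a starter and $t\equiv2$. In both cases the term $s=t-1$ contributes at least

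$$\frac{h_{t-1}}{4m}=\frac{U\rho^{k-3}}{4m}.$$

So every type outside pair $t+1$ has score at least $3U$. Lemma 3 gives $h_t/h_{t-1}\in[\rho/2,3\rho/2]$ and shows that $\mathbf g_{t+1}$ is balanced on pair $t+1$. This completes the induction.

**Training error.** All scores at $\mathbf w_2$ and $\mathbf w_3$ are at least $V$. For $t\ge3$, all scores at $\mathbf w_{t+1}$ are at least $U/3\ge\frac13m^4(\rho/2)^{t-3}\ge m^{t-2}$. This proves item 1.

**Generalization error.** Let $T=t+1\ge k$, and let $s$ be any of the $k-2$ indices $t-k+3,\dots,t$. Then $s\ge2$, and

$$h_s\ge(3\rho/2)^{-(k-3)}h_t=\Omega(\beta m^4h_t).$$

We have $\mathbf b_s^\top\hat{\mathbf c}_s=-1/(4m)$, and $\mathbf b_s^\top\hat{\mathbf c}_j\le\beta m^2$ for every $j$. Eq. (3) with $h=h_t$ therefore gives

$$\mathbf b_s^\top\mathbf w_T\le-\frac{h_s}{4m}+O(\beta m^2h_t)\le\beta h_t\left(-\Omega(m^3)+O(m^2)\right)<0.$$

Thus $\mathbf w_T$ misclassifies every point with an unseen tag in $k-2$ of the types $B_j$. Each of the other two has probability at most $1/(k-2)$, and the types $A_j$ have total probability at most $1/k$. Hence

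$$\mathrm{err}(\mathbf w_T)\ge1-\frac1k-\frac2{k-2}-o(1)\ge1-\frac5k.\qquad∎$$

The proof also shows why implicit bias never corrects the error. By Eq. (3), $\mathbf w_{t+1}/h_t=\hat{\mathbf c}_t+o(1)$, so the iterates cycle through $k$ nearly orthogonal directions. By Eq. (4), their normalized margin on the sample stays $O(\beta)$, although a constant margin is available.

## 4 Damped Line Search

The previous construction relies on the orthogonality of consecutive gradients. One might hope that an inaccurate or deliberately shortened search is safe. We show that it is not, at the price of a logarithmic factor in the margin.

**Theorem 2.** *Under Assumption 2, fix $\nu\in(0,\frac12]$ and $\epsilon\in(0,1)$. For every sufficiently large $m$, there is a distribution satisfying Assumption 1 with*

$$\gamma=\frac{\epsilon}{13}\sqrt{\frac{\nu}{\log m}},$$

*and a set $\mathcal T\subseteq\{3,4,\dots\}$ with period $O(\log m)$ and density at least $1-\epsilon$, for which the following holds. With probability at least $1-1/m$, every $\nu$-damped run has zero training error for all $T\ge2$, has $\mathrm{err}(\mathbf w_2)=0$, and has $\mathrm{err}(\mathbf w_T)\ge1-\epsilon$ for all $T\in\mathcal T$.*

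The statement holds for all damped runs simultaneously, so the damping factors may be chosen adaptively and with full knowledge of the distribution.

The mechanism here is different. A single tagged type carries most of the probability. One step along it raises its score, and a fraction at least $1/m$ of the gain comes from the tags. This type then limits the length of many consecutive steps. Each of them removes a constant fraction of its score but none of the contribution of the tags. After $O(\log m)$ steps, only the tags keep the score positive. The next lemma describes such a step.

**Lemma 4.** *In a $\nu$-damped run, suppose some type (the blocker) has positive score at $\mathbf w_t$ and negative slope. Let $h^\circ$ be the length at which its score vanishes, and let $I=[\nu h^\circ/2,(1-\nu)h^\circ]$. Suppose a type with slope at least $\delta$ leads at $\mathbf w_t+h\mathbf g_t$ for all $h\in I$. Then $h_t\in I$. In particular, that type leads at $\mathbf w_{t+1}$, and the score of the blocker is multiplied by a factor in $[\nu,1-\nu/2]$.*

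*Proof.* Since $h^\circ/2\in I$, Lemma 1 gives $\phi_t'(h^\circ/2)<0$. Also, $\phi_t(h^\circ/2)\le e^{-\Delta}<\ell(0)/m\le\phi_t(h^\circ)$. By convexity, $h_t^*\in(h^\circ/2,h^\circ)$, and so $h_t\in I$. The score of the blocker is multiplied by $1-h_t/h^\circ$. ∎

*Proof of Theorem 2.* Set

$$r=\left\lceil\frac2\nu\log(2m)\right\rceil,\qquad N=\left\lceil\frac{r+2}\epsilon\right\rceil,\qquad\theta=\frac\epsilon{4N},\qquad K=e^{\log^2m}.$$

We write $x\asymp y$ if $m^{-C}\le x/y\le m^C$, where $C$ depends only on $\nu$ and $\epsilon$. Then $\sigma\asymp\theta\asymp\nu^N\asymp1$. The number $K$ exceeds every fixed power of $m$, while $\delta K^{10N}\to0$.

**The construction.** Besides the starters, there are types $1,\dots,N$ and a type $E$. Only type $1$ is tagged. The probabilities are $p_j=(2+j/N)\theta$ for $2\le j\le N$ and $p_E=8\theta/\nu^3$. Type $1$ receives the remainder, so $p_1\ge1-3\epsilon/4-o(1)$. We take $\|\mathbf v_1\|^2=\theta$, and all other vectors have unit norm. The nonzero inner products between distinct vectors are

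$$\begin{aligned}
&\mathbf v_j^\top\mathbf v_{j+1}=K^{-4N}\quad(1\le j\le N,\text{ with }\mathbf v_{N+1}:=\mathbf v_1),\\
&\mathbf v_1^\top\mathbf v_j=-K^{2-N-j},\qquad\mathbf v_E^\top\mathbf v_j=\sigma\quad(3\le j<N),\\
&\mathbf v_E^\top\mathbf v_1=-K^{-2},\qquad\mathbf v_E^\top\mathbf v_2=-K^{-N-2},\qquad\mathbf v_E^\top\mathbf v_N=-K^{-1},\\
&\mathbf s_\pm^\top\mathbf v_j=\sigma\quad(1\le j\le N),\qquad\mathbf s_-^\top\mathbf v_E=-2\sigma/p_E.
\end{aligned}$$

The off-diagonal part of this matrix has operator norm $O(\sigma N^2)=o(\theta)$, so such vectors exist and are linearly independent. The vector in their span that has inner product $1$ with each of them has squared norm

$$(1+o(1))(N+2+1/\theta)\le\frac{6N}\epsilon\le\frac{18\log m}{\nu\epsilon^2}.$$

Since $3\sqrt{18}<13$, this gives the stated margin.

Call an iterate *ready* if, with $Y=z_E$ and $\Gamma=\max\{2\Delta,YK^{2-N}\}$, the following hold:

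* $z_1\ge\Delta$, and $z_{j+1}-z_j\ge\Gamma$ for $1\le j<N$.
* $z_3\le\nu^2Y/2$ and $z_N\le YK^{3/2}$.
* Both starters have score at least $z_2$.

Type $1$ leads at a ready iterate. We show that $\mathbf w_2$ is ready, and that readiness recurs every $N$ steps.

**The first two steps.** At step $0$, the starters have slopes $\pm(1+o(1))\sigma$. Up to $O(m^{-1/8})$, type $1$ has slope $\theta p_1$, and each remaining type $i$ has slope $p_i$. So Lemma 2 applies. With $V=\theta h_0=\Theta(m^{1/4}/\log m)$, the scores at $\mathbf w_1$ are

$$z_1=(p_1+o(1))V,\qquad z_j=(2+j/N)V+o(V/N)\quad(j\ge2),\qquad z_E=(8+o(1))V/\nu^3.$$

At step $1$, types $1,\dots,N$ have slope $\sigma+O(\delta^3)$, the starters have positive slopes $\Omega(1)$, and $E$ has slope $-\Theta(\sigma N)$. Take $E$ as the blocker, so that $h^\circ=\Theta(V/(\sigma N))$. For $h\in I$, the scores $z_1,\dots,z_N$ rise by a common amount $O(V/N)$, up to $o(1)$. The starters rise far above $V$, and $z_E\ge(8-o(1))V/\nu^2$. Thus type $1$ leads and Lemma 4 applies.

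At $\mathbf w_2$, the gaps $z_{j+1}-z_j$ are at least $V/(2N)\ge\Gamma$, and $z_N=(3+o(1))V\le\nu^2Y/2$. So $\mathbf w_2$ is ready. Since $h_0+h_1=O(\sqrt m)$, Eq. (2) also gives $\mathrm{err}(\mathbf w_2)=0$.

**A round of $N$ steps.** Start from a ready iterate, and keep $Y$ and $\Gamma$ fixed at their values there. We claim that type $j$ leads at the start of the $j$-th step of the round, and that the lengths $h_{(j)}$ of these steps satisfy

$$h_{(1)}\asymp YK^2,\qquad h_{(j)}\asymp YK^{N+j}\quad(2\le j\le N).\tag{5}$$

We argue by induction on $j$. When type $j$ leads, the slopes equal the inner products with $\hat{\mathbf v}_j$, up to $O(\delta^3)$. In particular, the next type in cyclic order has slope at least $\delta$. We apply Lemma 4 with the following blockers.

* For $j=1,2$, the blocker is $E$. Its score stays in $[\nu^2Y,Y]$.
* For $3\le j<N$, the blocker is type $1$. Its score is $\asymp YK^2$ after the first step. Blocking reduces it by a total factor no smaller than $\nu^N$, so it remains $\asymp YK^2$.
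* For $j=N$, the blocker is $E$. The preceding steps have raised its score to $\asymp\sigma h_{(N-1)}\asymp YK^{2N-1}$.

Dividing these scores by the absolute values of the slopes shows that every $h\in I$ has the size given in Eq. (5). The implicit constants depend neither on $j$ nor on the round.

Apart from their own steps and from blocking, the scores of types $1,\dots,N$ change for three reasons. These are the entries $K^{-4N}$, the $O(\delta^3)$ errors, and the negative slopes of types $3,\dots,N-1$ in the first step. By Eq. (5), the total of these changes is at most $m^{O(1)}YK^{1-N}$, which is $o(\Gamma)$ and $o(Y)$.

It remains to check that the next type leads for all $h\in I$. First let $j<N$.

* Types $j+1,\dots,N$ still have their initial scores, up to $o(\Gamma)$. So type $j+1$ is the lowest of them by at least $\Delta$, and its score lies in $[\Delta,2YK^{3/2}]$.
* Types $1,\dots,j$ and the starters have scores at least $m^{-O(1)}YK^2$.
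* If $j\le2$, the score of $E$ is at least $\nu^2Y$, which is at least twice the initial value of $z_3$. If $j\ge3$, it is $\asymp YK^{N+j}$.

Hence type $j+1$ leads. For $j=N$, type $1$ has score $\asymp YK^2$ and all other scores are at least $m^{-O(1)}YK^{N+2}$, so type $1$ leads. This proves the claim.

At the end of the round, $E$ has score $Y'\asymp YK^{2N-1}$, the starters have scores at least $\sigma h_{(N)}/2$, and

$$z_1\asymp YK^2,\qquad z_j\asymp YK^{N+j}\asymp Y'K^{j+1-N}\quad(2\le j\le N).$$

These scores satisfy the conditions for readiness with $Y'$ in place of $Y$, so the rounds repeat forever. Some type leads at every $\mathbf w_T$ with $T\ge2$, so the training error is zero.

**Generalization error.** After the first step of a round, the coefficient of $\hat{\mathbf v}_1$ satisfies $\alpha_1\ge h_{(1)}/2$, and coefficients never decrease. After the second step, $z_1\le h_{(1)}$, since $\|\hat{\mathbf v}_1\|^2=\theta+1/n_1=o(1)$. By Lemma 4 and Eq. (2), the iterate following the $j$-th step, for $r+2\le j<N$, satisfies

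$$\mathbf v_1^\top\mathbf w\le h_{(1)}\left((1-\nu/2)^{j-2}-\frac1{2m}\right)<0.$$

Its error is therefore at least $p_1-m^{-2}\ge1-\epsilon$. This covers all but $r+2\le\epsilon N$ steps of each round, and we let $\mathcal T$ consist of the corresponding iterations. ∎

## 5 Tightness

We close by identifying what separates these methods from those covered by Eq. (1). Consider the second derivative of $\hat L$ in the unit direction of the step. Let $\mu_t^{\max}$ and $\mu_t^{\rm avg}$ be its maximum and its average over the segment $[\mathbf w_t,\mathbf w_{t+1}]$.

The derivative of $\eta\mapsto\hat L(\mathbf w_t-\eta\nabla\hat L(\mathbf w_t))$ at $\eta_t$ equals $(\eta_t\mu_t^{\rm avg}-1)\|\nabla\hat L(\mathbf w_t)\|^2$. Exact line search is thus the rule $\eta_t=1/\mu_t^{\rm avg}$, and damped runs satisfy $\eta_t<1/\mu_t^{\rm avg}$. In contrast, $\eta_t\le1/\mu_t^{\max}$ implies the sufficient decrease (Armijo) condition

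$$\hat L(\mathbf w_{t+1})\le\hat L(\mathbf w_t)-c\,\eta_t\|\nabla\hat L(\mathbf w_t)\|^2\tag{6}$$

with $c=\frac12$. This condition rules out our examples. The following proposition is included for comparison, and its two arguments are those of Shamir (2021) and Telgarsky (2013).

**Proposition 1.** *Under Assumptions 1 and 2, suppose Eq. (6) holds at every step, with $c=\frac12$ for the logistic loss or any $c\in(0,1)$ for the exponential loss. Whenever $\hat L(\mathbf w_T)\le1/(2m)^2$, we have $\min_i\mathbf x_i^\top\mathbf w_T/\|\mathbf w_T\|\ge c\gamma/2$.*

*Proof.* Let $\lambda=\hat L(\mathbf w_T)$. Every point has loss at most $m\lambda\le\sqrt\lambda/2$. Since $\ell^{-1}(y)\ge\log(1/(2y))$ on $(0,1]$, this gives $\mathbf x_i^\top\mathbf w_T\ge\frac12\log(1/\lambda)$. It suffices to show that $\|\mathbf w_T\|\le\log(1/\lambda)/(c\gamma)$.

For $c=\frac12$, let $\mathbf w^*=\log(1/\lambda)\mathbf u/\gamma$, so that $\hat L(\mathbf w^*)\le\lambda$. For $t<T$, convexity and Eq. (6) give

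$$\|\mathbf w_{t+1}-\mathbf w^*\|^2-\|\mathbf w_t-\mathbf w^*\|^2\le2\eta_t\big(\hat L(\mathbf w^*)-\hat L(\mathbf w_{t+1})\big)\le0.$$

Hence $\|\mathbf w_T\|\le2\|\mathbf w^*\|$. For the exponential loss, $\|\nabla\hat L\|\ge\gamma\hat L$, so Eq. (6) gives $\hat L(\mathbf w_{t+1})\le\hat L(\mathbf w_t)\exp(-c\gamma\|\mathbf w_{t+1}-\mathbf w_t\|)$. Multiplying over $t<T$ proves the bound. ∎

Standard margin bounds (McAllester, 2003) then give error $\tilde O(1/c^2\gamma^2m)$. So demanding a decrease proportional to the step length protects generalization, while taking the largest possible decrease does not. This safeguard is compatible with fast optimization (Vaswani and Babanezhad, 2025).

Two other features of the examples are necessary. The dimension must be $\tilde\Omega(m)$, since by the VC bound, a predictor with zero training error in dimension $d$ has error $\tilde O(d/m)$. The margin cannot exceed $1/\sqrt2$, since above that value any two data points have positive inner product, and every nonzero nonnegative combination of sample points has error zero.

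Our distributions are worst-case constructions that depend on $m$, and we have not optimized their dimension or constants. It remains open whether damped line search can overfit when the margin is a constant independent of $m$.

## A Additional Proofs

### A.1 Proof of Lemma 1

The type attaining $z_*$ has $\hat p_i\psi(z_i)\ge e^{-z_*}/(2m)$, while $\sum_{i\notin H}\hat p_i\psi(z_i)\le e^{-z_*-\Delta}$. So the weights outside $H$ sum to at most $2me^{-\Delta}\le\delta^3$.

For the second claim, $-\phi_t'(h)$ is a positive multiple of $\mathbf g(\mathbf w_t+h\mathbf g_t)^\top\mathbf g_t$, which is the weighted average of the slopes. All slopes lie in $[-9,9]$, so this average is within $18\delta^3<\delta$ of the slope of the leading type. ∎

### A.2 Proof of Lemma 2

Let $s_i$ be the slope of type $i$, so that $-\phi_0'(h)=\sum_i\hat p_is_i\psi(hs_i)$. At $h=x/\tau$, for fixed $x>0$, the starters contribute

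$$m^{-1/2}\tau\,\big(4\psi(x)-\psi(-x)+o(1)\big).$$

The other types contribute at most $\exp(-\Omega(m^{1/4}/\log^2m))$ in total. For both losses, $4\psi(x)-\psi(-x)$ is positive at $x=0.1$ and negative at $x=3$. Hence $h_0^*\in[0.1/\tau,3/\tau]$, and $h_0=\Theta(m^{1/4})$ in an exact or damped run.

At $\mathbf w_1$, the starters therefore have bounded scores, and each has $\hat p_i\psi(z_i)=\Theta(m^{-1/2})$. All other scores are $\Omega(m^{1/4}/\log^2m)$, so the other weights sum to at most $O(\sqrt m)\exp(-\Omega(m^{1/4}/\log^2m))\le\delta^3$. ∎
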